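\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\los}{loss}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Simple Proof of a Robust Robust Optimization Result}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gancarova and Todd found the average loss from maximizing a perturbed
linear objective over any compact set. We prove their theorem in a few
lines, without conditioning and without showing that the optimal solution
is unique.
\end{abstract}

\section{Introduction}

This note is about the price of maximizing the wrong linear function over
a compact set.

The unit disk is a good place to begin. Suppose the true objective is the
first coordinate, but we maximize in the direction
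$(\cos\alpha;\sin\alpha)$ instead. We obtain $\cos\alpha$ where $1$ was
available, and so give up a fraction $(1-\cos\alpha)/2$ of the range of
the true objective. Gancarova and Todd \cite[Theorem 2]{GT} proved that,
for two natural random models of the true objective $w$ and the nominal
objective $v$, the expected loss is exactly this fraction of the expected
range, whatever the compact feasible region. We show that taking
expectations reduces the general problem directly to that of the disk.

The proof in \cite{GT}, the only earlier one we know, has three steps.
It first shows that $(v,w)$ is distributed like $(w,v)$, which in one of
the models takes a study of conditional distributions on spheres. It then
invokes the differentiability almost everywhere of convex functions to
make the nominal solution unique, and hence a function of $v$. Finally it
conditions on $v$. The first step can be shortened, since only the
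distribution of $v$ and the conditional mean of $w$ are needed, but the
other two then remain. We use none of the three. Instead we evaluate the
nominal solution under a whole circle of identically distributed
objectives, and note that its expected value is a sinusoid whose peak we
know.

The idea has classical relatives. The support function of the expectation
of a random compact set is its expected support function \cite{AV,Mol},
and the gradient of an expected maximum is the expected maximizer; see,
e.g., \cite[Section 2]{BBT}. Rotating one Gaussian vector into an
independent copy is familiar from the Maurey--Pisier proof of Gaussian
concentration \cite{Pis}. We do not rely on any of these results.

Section 2 recalls the setting, and Section 3 describes the two models and
proves the theorem. In Section 4 we interpret the argument and say how far
it reaches.

\section{Definitions}

The definitions here and in the next section are those of \cite{GT}.
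We fix an angle $0<\alpha<\pi/2$ and a nonempty compact set
$C\subset\R^n$, which need not be convex.

\begin{definition}
Given $v,w\in\R^n$, let
\begin{align*}
\max(w) &:= \max\{w^Tx : x\in C\},\\
\ran(w) &:= \max(w)-\min\{w^Tx : x\in C\} \;=\; \max(w)+\max(-w),\\
\los(v,w) &:= \max(w)-\min\{w^Tx : x\in C,\ v^Tx=\max(v)\}.
\end{align*}
\end{definition}

Thus ties in the nominal problem are broken in the worst way for the true
objective. All three functions are Borel measurable: the first two are
continuous, and the minimum in the last line is lower semicontinuous in
$(v,w)$ because $C$ is compact. Each is bounded in absolute value by a
constant times $\|w\|$.

\section{Probabilistic Analysis}

Both models start from two independent vectors
$\bar w,\bar u\sim N(0,I)$ in $\R^n$.

\begin{definition}
In Probability Distribution 1, $(w,u):=(\bar w,\bar u)$. In Probability
Distribution 2, where $n\ge2$, $(w,u)$ is the orthonormal pair obtained
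from $(\bar w,\bar u)$ by the Gram--Schmidt process. In both,
$v:=w\cos\alpha+u\sin\alpha$. We write $E_i$ for expectation under
Distribution $i$.
\end{definition}

For real $\theta$, put
\[
w_\theta:=w\cos\theta+u\sin\theta,
\]
so that $w_0=w$, $w_\alpha=v$, and $w_\pi=-w$. We need just one property
of the models, which is also observed for $\theta=\alpha$ in \cite{GT}.

\begin{proposition}\label{pr1}
In either model, the distribution of $w_\theta$ does not depend
on~$\theta$.
\end{proposition}
\begin{proof}
In the first model, $w_\theta\sim N(0,I)$. In the second, applying a fixed
orthogonal matrix $Q$ to $\bar w$ and $\bar u$ preserves their joint
distribution and turns $w_\theta$ into $Qw_\theta$. So $w_\theta$ is a
unit vector with an orthogonally invariant distribution, that is, it is
uniform on the sphere.
\end{proof}

We can now prove the result.

\begin{theorem}[Gancarova and Todd]\label{thm1}
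For $i=1,2$ and $m:=E_i\max(w)$, we have
$E_i\los(v,w)=(1-\cos\alpha)\,m$ and $E_i\ran(w)=2m$. Hence, unless $C$ is
a single point (when loss and range are both zero),
\[
\frac{E_i\los(v,w)}{E_i\ran(w)}=\frac{1-\cos\alpha}{2}.
\]
\end{theorem}
\begin{proof}
By Proposition \ref{pr1}, $E_i\max(w_\theta)=m$ for every $\theta$. Taking
$\theta=0$ and $\theta=\pi$ gives $E_i\ran(w)=2m$. This is positive if $C$
contains points $y\neq y'$, since then $\ran(w)\ge|w^T(y-y')|>0$ almost
surely.

Let $x$ attain the minimum in the definition of $\los(v,w)$, and set
$p:=E_i(w^Tx)$ and $q:=E_i(u^Tx)$.\footnote{No measurable selection is
needed: $w^Tx=\max(w)-\los(v,w)$ and
$u^Tx=(\max(v)-w^Tx\cos\alpha)/\sin\alpha$ are integrable random
variables, and are the same for every choice of $x$.}
Since $x\in C$, for every $\theta$ we have
\begin{equation}\label{key}
p\cos\theta+q\sin\theta=E_i(w_\theta^Tx)\le E_i\max(w_\theta)=m,
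\end{equation}
with equality at $\theta=\alpha$, because $x$ is optimal for $w_\alpha=v$.
The left-hand side is therefore a sinusoid that attains its maximum $m$ at
$\alpha$, so it equals $m\cos(\theta-\alpha)$. At $\theta=0$ this gives
$p=m\cos\alpha$, and hence
\[
E_i\los(v,w)=m-p=(1-\cos\alpha)\,m. \qedhere
\]
\end{proof}

\section{Discussion}

The proof explains why every feasible region behaves like the disk.
Inequality (\ref{key}) says that the point $(p;q)$ lies in the disk of
radius $m$ about the origin, and the case of equality says that it is
optimal there for the direction $(\cos\alpha;\sin\alpha)$. This is the
example of the introduction, scaled by $m$. In the language of
\cite{AV,Mol}, the disk is the expectation of the convex hull of the
random planar set $\{(w^Ty;u^Ty):y\in C\}$.

Gancarova and Todd single out the symmetry between $(v,w)$ and $(w,v)$ as
essential to their approach. The formula itself does not require it. Our
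argument gives $E\los(v,w)=\frac12(1-\cos\alpha)\,E\ran(w)$ for any
integrable pair $(w,u)$ such that $E\max(w_\theta)$ is constant in
$\theta$. For instance, let $w$ be uniform on the unit circle in $\R^2$,
and let $u$ be $w$ turned counterclockwise through a right angle. Then $v$
always lies at angle $\alpha$ counterclockwise from $w$. The symmetry
fails, and the conditional mean of $w$ given $v$ is not a multiple of $v$,
yet the formula holds.

Two further remarks are immediate. The argument applies to any measurable
rule for choosing among nominal solutions, even one that sees $w$. Also,
since $m$ does not depend on $\alpha$, drawing $\alpha$ at random
independently of $(w,u)$ gives the ratio $(1-E\cos\alpha)/2$, as noted in
\cite{GT}.

Finally, the discussion in \cite[Section 4]{GT} sketches a variant of the
theorem in which randomly chosen components of $w$ are resampled. There
$v$ does not have the form $w_\theta$, and our argument does not cover
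that variant. Like the original, Theorem \ref{thm1} concerns a ratio of
expectations, and makes no claim about the expectation of the ratio.

\begin{thebibliography}{9}

\bibitem{AV}
Z.~Artstein and R.~A.~Vitale, A strong law of large numbers for random
compact sets, Annals of Probability 3 (1975), pp.~879--882.

\bibitem{BBT}
Q.~Berthet, M.~Blondel, O.~Teboul, M.~Cuturi, J.-P.~Vert, and F.~Bach,
Learning with differentiable perturbed optimizers, arXiv:2002.08676, 2020.

\bibitem{GT}
M.~Gancarova and M.~J.~Todd, A robust robust optimization result,
Technical Report 1479, School of Operations Research and Information
Engineering, Cornell University, 2011; arXiv:1104.5656.

\bibitem{Mol}
I.~Molchanov, \emph{Theory of Random Sets}. Springer, London, 2005.

\bibitem{Pis}
G.~Pisier, Probabilistic methods in the geometry of Banach spaces, in:
Probability and Analysis (Varenna, 1985), Lecture Notes in Mathematics
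1206, Springer, Berlin, 1986, pp.~167--241.

\end{thebibliography}

\end{document}
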